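# Model Selection by the Modulus of Continuity Saturates at Three Derivatives in Trigonometric Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The modulus of continuity information criterion (MCIC) of Koo and Kil compares trained regression models through their empirical risks and their moduli of continuity at one scale. We determine how accurate a criterion of this kind can be for least squares trigonometric polynomials in $m$ variables, trained on $N$ samples with uniform inputs and Gaussian noise. For a generic infinitely differentiable target and any sufficiently small scale, no criterion increasing in the two quantities achieves a squared error of smaller order than $N^{-6/(m+6)}$. This holds even if the criterion is chosen with knowledge of the target and the sample. At the scales used by the MCIC, criteria chosen in this way attain the bound, and they reach the minimax exponent on Hölder balls of order $s\ge1$ exactly when $s\le3$. For additive penalties fixed in advance, we find the exact worst-case exponent for all $s\ge1$ and $m$. It is below the minimax exponent whenever $s>1$, and for $m=1$ it equals $\min\{(4s+2)/(4s+5),\,6/7\}$. In contrast, a crude upper bound on the modulus, computed from the weights, gives nearly parametric error for trigonometric polynomial targets.

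**Keywords:** regression models, model selection, modulus of continuity, lower bounds, saturation

## 1. Introduction

A regression model with more parameters fits the target function better, but it also fits more of the noise. A model selection criterion has to detect the point at which the second effect outweighs the first. Classical criteria do so by counting parameters (Akaike, 1973; Schwarz, 1978). For nested linear models, penalties of this type adapt to targets of any smoothness (Barron et al., 1999), and the smallest penalty that prevents over-fitting is known (Birgé and Massart, 2007). Koo and Kil (2008) proposed to measure the trained function itself. Their MCIC adds to the empirical risk a multiple of the modulus of continuity of that function. It is natural to try to improve the MCIC by changing the multiple, the scale of the modulus, or the way the two terms are combined. We ask how much all such changes can achieve.

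Earlier work does not answer this question. Learning methods that control a Lipschitz constant have been analyzed through the size of Lipschitz classes (von Luxburg and Bousquet, 2004; Gottlieb et al., 2017), and Wang (2026) found the worst-case rates of least squares under a Lipschitz constraint. These results concern fitting over a whole Lipschitz class, whereas the MCIC chooses from a short list of smooth fits. Bartlett and Long (2021) and Gastpar et al. (2023) proved that risk bounds computed from a trained model can be necessarily loose in overparameterized problems. A loose bound may nevertheless select well, and Nikolaou (2026) shows experimentally that selecting a model and tracking its generalization gap are different tasks. The closest result in form is due to Arlot (2008). He showed that under heteroscedastic noise even the ideal penalty depending on the dimension alone loses a constant factor.

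We show that the ideal criterion based on the modulus loses a power of $N$, and we find that power. We work with least squares trigonometric polynomials, one of the families considered by Koo and Kil, under uniform inputs and Gaussian noise. The loss has a simple cause: up to a critical degree, fitting more noise can *lower* the modulus. Some over-fitted model is then better than every accurate model in both empirical risk and modulus. Although the modulus involves first differences only, the resulting limit is the minimax rate for three derivatives. We also determine the best exponent available to penalties chosen before the data are seen. To our knowledge, these are the first matching upper and lower rates for selection by the modulus of continuity.

Section 2 sets up the regression problem and the criteria. Section 3 states the bounds and describes the modulus of a trained model. Section 4 compares the resulting rates, and Section 5 concludes. The proofs are in the appendices.

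## 2. Model Selection Criteria for Trigonometric Regression

Let $X=(\mathbb R/2\pi\mathbb Z)^m$, with Euclidean distance and uniform probability measure $P$. Norms of functions refer to $P$. We observe
$$y_i=f(x_i)+\varepsilon_i,\qquad i=1,\dots,N, \tag{1}$$
where the $x_i\sim P$ and $\varepsilon_i\sim\mathcal N(0,\sigma^2)$ are independent and $\sigma>0$ is fixed.

Let $F_k$ be the space of real trigonometric polynomials of degree at most $k$ in each variable. It has dimension $n_k=(2k+1)^m$. The candidates are the least squares fits $f_k\in F_k$ for
$$0\le k\le K:=\lfloor N^{1/m}(\ln N)^{-m-6}\rfloor. \tag{2}$$
Thus the largest model has $N$ parameters up to a logarithmic factor.

The empirical risk is $R_{emp}(g)=N^{-1}\sum_i|y_i-g(x_i)|^q$. Koo and Kil use $q=1$, and all our results hold for both $q=1$ and $q=2$. We write
$$\mathcal E_k=\|f_k-f\|_2^2,\qquad \hat{\mathcal E}_k=R_{emp}(f_k)-R_{emp}(f). \tag{3}$$
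The error $\mathcal E_k$ is the excess expected risk for the square loss.

For $s\ge1$, the Hölder ball $H^s(M)$ consists of the functions whose derivatives of orders $0,\dots,\lceil s\rceil-1$ are bounded by $M$, and whose derivatives of the last order are Hölder continuous with exponent $s+1-\lceil s\rceil$ and constant $M$. Its minimax squared error has order $N^{-2s/(2s+m)}$ (Stone, 1982). We put $\bar s=\min\{s,3\}$.

Throughout, $N$ is sufficiently large. The positive constants $c,C$ may change from line to line. They depend only on the quantities fixed in the statement at hand, and they are uniform over $H^s(M)$. We write $a\asymp b$ for $cb\le a\le Cb$, and $a\preceq b$ for $a\le b(\ln N)^C$.

Let $S_k$ be the $L_2(P)$ projection onto $F_k$. The squared bias, the variance and a negligible remainder are denoted by
$$B_k=\|f-S_kf\|_2^2,\qquad V_k=\frac{n_k}N,\qquad \tau=(N^{-1}+N^{-2s/m})(\ln N)^C .$$
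On $H^s(M)$ we have $B_k\le C(k+1)^{-2s}$. We use the following form of the usual bias and variance estimates.

**Lemma 1** *Let $f\in H^s(M)$. With probability $1-O(1/N)$, all the candidates are uniquely defined and satisfy*
$$c(B_k+V_k)-\tau\le\mathcal E_k\le C(B_k+V_k)+\tau, \tag{4}$$
$$c\,\mathcal E_k-CV_k-\tau\le\hat{\mathcal E}_k\le CB_k-cV_k+\tau. \tag{5}$$

The proof is in Appendix A.2. By (5), the minimizer $\hat k$ of the Bayesian information criterion (BIC), $R_{emp}(f_k)+\sigma^2V_k\ln N$, satisfies $\mathcal E_{\hat k}\preceq\min_k(B_k+V_k)+\tau$. It therefore attains the minimax exponent for every $s$, and its error is $N^{-1+o(1)}$ or less when $f\in C^\infty$.

The MCIC replaces the parameter count by the modulus of continuity $\omega$ at a scale $h$:
$$\mathrm{MCIC}(f_k)=R_{emp}(f_k)+\frac{\omega(f_k,h)}3\sqrt{\frac1{2N}\ln\frac2{\delta_0}}, \tag{6}$$
where $\delta_0\in(0,1)$ is fixed. The risk bounds behind (6) apply Hoeffding's inequality with the estimation function held fixed, so they do not by themselves cover models trained on the same sample. We do not use those bounds.

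## 3. Limits of Criteria Based on the Modulus of Continuity

We first describe the targets to which the main lower bound applies. We then state the bounds on the selected model, and finally examine the modulus of the estimation functions.

### 3.1 The Modulus of Continuity for Target Functions

We use the coordinatewise modulus chosen by Koo and Kil, in its periodic form.

**Definition 1** *For $0<h\le\pi$, let $T_h=\{ue_j:|u|\le h,\ 1\le j\le m\}$, where the $e_j$ are the coordinate vectors. Put $\Delta_tg(x)=g(x+t/2)-g(x-t/2)$ and*
$$\omega(g,h)=\max_{x\in X,\ t\in T_h}\Delta_tg(x),\qquad L_h(g)=\frac{\omega(g,h)}h,\qquad L(g)=\max_j\|\partial_jg\|_\infty .$$

These are seminorms, and $L_h(g)\le\min\{L(g),2\|g\|_\infty/h\}$. The modulus does not change beyond $h=\pi$.

Unless stated otherwise, the scale $h$ may depend on $N$ and on the inputs, but not on the outputs. Koo and Kil take $h$ to be at most the covering radius of the inputs, or of order $N^{-1/m}$. Both choices satisfy $h\le1/K$ with probability $1-O(1/N)$; see Appendix A.1.

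**Definition 2** *A function $f$ has a $\kappa$-peak at scale $h$ if there are $a\in X$ and $t_*\in T_h$, with $|t_*|\ge\kappa h$, such that for all $x\in X$ and $t\in T_h$,*
$$\Delta_tf(x)\le\Delta_{t_*}f(a)-\kappa h\rho^2,\qquad\text{where }\ \rho^2=|x-a|^2+\frac{|t-t_*|^2}{h^2}. \tag{7}$$

Thus the largest increment of $f$ is unique and nondegenerate. This is the typical situation.

**Lemma 2**

*(a) Let $f\in C^\infty(X)$. Suppose that $|\partial_jf(x)|$ is maximal at a single pair $(j,x)$, and that the Hessian of $\partial_jf$ is nonsingular there. Then, for some $\kappa>0$, $f$ has a $\kappa$-peak at all sufficiently small scales. Such functions form an open dense subset of $C^\infty(X)$.*

*(b) For some $\kappa>0$, the following element of $F_2$ has a $\kappa$-peak at every scale $h\in(0,\pi]$:*
$$f^\circ(x)=\Big(\sin x_1+\frac18\sin2x_1\Big)\Big(1-\frac1{4m}\sum_{j=2}^m(1-\cos x_j)\Big). \tag{8}$$

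The proof is in Appendix A.3. In (8), and in other formulas for functions of a point $x$, subscripts denote coordinates.

### 3.2 Risk Bounds for the Selected Model

Consider any criterion $\Phi(R_{emp}(f_k),\omega(f_k,h))$. We call it *monotone* if $\Phi$ strictly decreases whenever both arguments strictly decrease. All monotone criteria can be treated at once.

**Definition 3** *A candidate is dominated if another candidate has both strictly smaller empirical risk and strictly smaller modulus at scale $h$. Let $\mathcal E_h^*$ be the smallest error $\mathcal E_k$ of an undominated candidate.*

A monotone criterion never selects a dominated candidate. Conversely, an undominated $f_k$ minimizes the monotone criterion $\Phi(u,v)=\max\{u-R_{emp}(f_k),\,v-\omega(f_k,h)\}$. Hence $\mathcal E_h^*$ is the best error obtainable when $\Phi$ and the tie-breaking rule may depend on the target and on the whole sample.

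**Theorem 1** *Fix $f\in C^\infty(X)$, $\kappa>0$ and $\delta\in(0,1)$. There are $c,C>0$ such that the following holds for all large $N$. If $f$ has a $\kappa$-peak at the scale $h$, then with probability at least $1-\delta$,*
$$\mathcal E_h^*\ge cN^{-6/(m+6)}.$$
*If in addition $h\le N^{-1/(m+6)}$, then with probability at least $1-\delta$,*
$$cN^{-6/(m+6)}\le\mathcal E_h^*\le CN^{-6/(m+6)}.$$

The proof is in Appendix B.1. For the target (8), the candidate $f_2$ has error of order $1/N$. Every monotone criterion, at any scale, is worse by a factor of order at least $N^{m/(m+6)}$.

The exponent can be explained informally for small $h$. The noise in the slope of $f_k$ has size $v_k\asymp(k^{m+2}/N)^{1/2}$ and varies over distances of order $1/k$. By (7), only points within distance about $\sqrt{v_k}$ of $a$ compete for the largest slope. When $\sqrt{v_k}\ll1/k$, these points all see essentially one Gaussian variable, which is negative half of the time. The modulus therefore rises reliably only when $k^2v_k\gg1$, that is, when $k\gg N^{1/(m+6)}$. The same kind of balance governs spurious modes and inflection points of kernel estimators (Mammen et al., 1992; Riedel, 1997).

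The rate in Theorem 1 is the minimax rate for $s=3$. Up to that smoothness, the ideal monotone criterion loses at most a logarithmic factor.

**Theorem 2** *Let $s\ge1$ and $h\le1/K$. For every $f\in H^s(M)$, with probability $1-O(1/N)$,*
$$\mathcal E_h^*\preceq N^{-2\bar s/(2\bar s+m)}.$$
*No larger exponent is valid uniformly over $H^s(M)$.*

The proof is in Appendix B.2. The criterion in Theorem 2 may be tuned to the problem at hand. We now turn to criteria that, like (6), add a penalty specified in advance:
$$\hat k\in\arg\min_{0\le k\le K}\big\{R_{emp}(f_k)+p(L_h(f_k))\big\}. \tag{9}$$
Here $p=p_N$ is any nondecreasing real function, and it may depend on $s$, $M$ and $\sigma$. Define
$$\gamma=\min\Big\{\gamma_0,\frac6{m+6}\Big\},\qquad 
\gamma_0=\begin{cases}\dfrac{4s+2}{4s+5},&m=1,\\[3mm] \dfrac{2(2s+m)}{(m+2)(s+m+1)},&m\ge2.\end{cases} \tag{10}$$
Let $\lambda_0=N^{-(2s+4)/(4s+5)}$ for $m=1$, and $\lambda_0=N^{-2/(m+2)}$ for $m\ge2$.

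**Theorem 3** *Let $s\ge1$ and $M>0$, and let $\hat k$ be given by (9).*

*(a) For all nonrandom scales $h_N\in(0,\pi]$, all nonrandom nondecreasing penalties $p_N$, and every $\epsilon>0$,*
$$\sup_{f\in H^s(M)}\Pr\{\mathcal E_{\hat k}>N^{-\gamma-\epsilon}\}\longrightarrow1 .$$

*(b) Let $h\le1/K$ and $p(u)=\lambda_0u\ln^{m+2}N+\mathbf 1\{u>\ln^{m+1}N\}$. Then for every $f\in H^s(M)$ we have $\mathcal E_{\hat k}\preceq N^{-\gamma}$ with probability $1-O(1/N)$.*

The proof is in Appendices B.3 and B.4. The exponent satisfies $\gamma_0\le2s/(2s+m)$, with equality only at $s=1$. Indeed, after clearing denominators this inequality reads $s-1\ge0$ for $m=1$, and $(s-1)((m-2)s+m^2)\ge0$ for $m\ge2$.

The term $\gamma_0$ comes from a second obstruction. The slope of the target is unknown, so a penalty that prevents over-fitting must rise steeply over a whole interval of slopes. Such a penalty rejects every model that resolves a narrow bump in the steepest part of the target.

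### 3.3 The Modulus of Continuity for Trained Models

The upper bounds in Theorems 2 and 3 rest on the following estimates.

**Lemma 3** *Let $f\in H^s(M)$. With probability $1-O(1/N)$, all the candidates satisfy $\|f_k\|_\infty\le C$ and*
$$L(f_k-f)\le C\big((k+1)^{1-s}+k\sqrt{V_k}\big)\ln^mN. \tag{11}$$
*If $h\le1/K$, then with the same probability,*
$$L_h(f_k)\ge L_h(f)+ck\sqrt{V_k}\qquad\text{for }\ N^{1/(2\bar s+m)}\ln^{m+4}N\le k\le K. \tag{12}$$

The proof is in Appendix A.4. The first assertion already shows that the coefficient in (6) is too small.

**Corollary 1** *Let $f\in H^1(M)$. At any scale, the minimizer of (6) satisfies $\mathcal E_{\hat k}\ge cV_K\ge c(\ln N)^{-m(m+6)}$ with probability $1-O(1/N)$.*

In computations, Koo and Kil replace the modulus by an upper bound formed from the absolute values of the weights. In terms of Fourier coefficients, the corresponding bound is
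$$L_h(g)\le W(g):=\max_j\sum_\nu|\nu_j|\,|\hat g(\nu)|.$$
Our lower bounds concern the modulus itself and do not apply to $W$. In fact, the crude bound can be the better penalty.

**Proposition 1** *Let $f$ be a fixed trigonometric polynomial. With probability $1-O(1/N)$, the minimizer of $R_{emp}(f_k)+N^{-1/2}W(f_k)$ satisfies $\mathcal E_{\hat k}\preceq1/N$.*

Both statements are proved in Appendix B.5. For the target (8), replacing $W$ by the exact modulus costs a power of $N$, however the criterion is then retuned. Every spurious coefficient adds to $W$, whereas spurious coefficients can cancel part of the largest slope.

## 4. Comparison of Convergence Rates

Table 1 lists the exponents $e$ for which the worst-case error over $H^s(M)$ is $N^{-e+o(1)}$. The entries are computed from Lemma 1 and Theorems 2 and 3. By Corollary 1, the criterion (6) has exponent zero throughout.

| $m$ | Criterion | $s=1$ | $s=2$ | $s=3$ | $s=5$ | $s\to\infty$ |
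|---|---|---|---|---|---|---|
| 1 | BIC | 2/3 | 4/5 | 6/7 | 10/11 | 1 |
| 1 | ideal monotone | 2/3 | 4/5 | 6/7 | 6/7 | 6/7 |
| 1 | best fixed penalty | 2/3 | 10/13 | 14/17 | 6/7 | 6/7 |
| 2 | BIC | 1/2 | 2/3 | 3/4 | 5/6 | 1 |
| 2 | ideal monotone | 1/2 | 2/3 | 3/4 | 3/4 | 3/4 |
| 2 | best fixed penalty | 1/2 | 3/5 | 2/3 | 3/4 | 3/4 |
| 8 | BIC | 1/5 | 1/3 | 3/7 | 5/9 | 1 |
| 8 | ideal monotone | 1/5 | 1/3 | 3/7 | 3/7 | 3/7 |
| 8 | best fixed penalty | 1/5 | 12/55 | 7/30 | 9/35 | 2/5 |

Table 1: Exponents of the squared error of the selected model.

There are two thresholds. A fixed penalty on the modulus matches the BIC only at $s=1$, while the ideal monotone criterion matches it up to $s=3$. For $m\le5$, fixed penalties reach the saturation exponent $6/(m+6)$ once $s$ is large enough. For $m\ge6$ they never do, since $\gamma_0<4/(m+2)\le6/(m+6)$.

## 5. Conclusion

For trigonometric least squares with uniform inputs and Gaussian noise, we have determined how far the MCIC can be improved. Changing its penalty raises the exponent on $H^s(M)$ from zero to $\gamma$, and no further. Allowing an arbitrary monotone criterion, tuned with knowledge of the target, gives the minimax exponent up to three derivatives and no improvement beyond. To do better, a monotone criterion needs information other than the empirical risk and the modulus at one scale. The parameter count supplies such information, and for polynomial targets so do the weights.

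We have not optimized the logarithmic factors. We also make no claim for multilayer perceptrons, for criteria that combine several scales, or for scales chosen from the outputs.

## Appendix A.

This appendix proves Lemmas 1–3. In both appendices we take $\sigma=1$, since other values change only constants. We use the following standard facts. For (P1) and (P2) see Timan (1963), for the concentration inequalities in (P3) and (P4) see Boucheron et al. (2013), and for (P5) see Rudelson and Vershynin (2013).

- **(P1)** For $g\in F_k$, we have $\|\partial_jg\|_p\le k\|g\|_p$ for $p=2,\infty$, and $\|g\|_\infty\le\sqrt{n_k}\|g\|_2$. The Dirichlet kernel $D_k$ of $S_k$ satisfies $\|D_k\|_1\le C\ln^m(k+2)$.
- **(P2)** For $f\in H^s(M)$, there is $g_k\in F_k$ with $\|f-g_k\|_\infty\le C(k+1)^{-s}$ and $L(f-g_k)\le C(k+1)^{1-s}$.
- **(P3)** A $b$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $z$ with probability at most $2e^{-z^2/(2b^2)}$. By Lévy's inequality, the same bound holds for the probability that some partial sum of independent centered Gaussian variables, of total variance $b^2$, exceeds $z$ in absolute value.
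- **(P4)** A sum $Y$ of independent variables in $[0,b]$ satisfies $|Y-EY|\le EY/10+Cbz$ with probability at least $1-2e^{-z}$.
- **(P5)** Let $Y$ have i.i.d. centered entries with a fixed sub-Gaussian law, and let $\Pi$ be an orthogonal projection of rank $n$. Then $\big||\Pi Y|^2-nEY_1^2\big|\le C(\sqrt{nz}+z)$ with probability at least $1-2e^{-z}$.

### A.1 The Input Samples

Let $P_N$ be the empirical measure of the inputs, with inner product $\langle\cdot,\cdot\rangle_N$ and norm $\|\cdot\|_N$. We first derive a sampling inequality of Marcinkiewicz–Zygmund type.

Partition $X$ into congruent cubes $Q$ of side $\ell$, with $NP(Q)\asymp\ln^{2m+3}N$. Then $K\ell\le C\ln^{-m-1}N$. By Chernoff's inequality, with probability $1-O(1/N)$, every cube satisfies
$$|P_N(Q)/P(Q)-1|\le C\ln^{-m-1}N.$$
**From now on we condition on inputs with this property.** Their covering radius is at most $\sqrt m\,\ell\le1/K$.

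A smooth Fourier cutoff gives a kernel $\Psi$ such that $G=\Psi*G$ for all $G\in F_{2K}$, and $|\nabla\Psi(x)|\le CK^{m+1}(1+K|x|)^{-m-1}$. Hence
$$\sum_QP(Q)\operatorname{osc}_QG\le C\ell\,\|G\|_1\sup_z\sum_QP(Q)\sup_{x\in Q}|\nabla\Psi(x-z)|\le CK\ell\,\|G\|_1.$$
Comparing $P_N$ with $P$ on each cube gives, for $G\in F_{2K}$,
$$|P_NG-PG|+\big|P_N|G|-P|G|\big|\le\theta\|G\|_1,\qquad\theta=C\ln^{-m-1}N. \tag{13}$$
Taking $G=g^2$ shows that $\frac12\|g\|_2^2\le\|g\|_N^2\le2\|g\|_2^2$ on $F_K$. So the least squares projection $\Pi_k$ onto $F_k$ is well defined, and
$$f_k=\Pi_kf+\xi_k,\qquad \xi_k=\Pi_k\varepsilon .$$

*The bias.* Let $u$ be bounded and $g=\Pi_ku$. We have $g(x)=P[D_k(x-\cdot)g]$, and the normal equations give $P_N[D_k(x-\cdot)g]=P_N[D_k(x-\cdot)u]$. By (13),
$$\|g\|_\infty\le(1+\theta)\|D_k\|_1\|u\|_\infty+\theta\|D_k\|_1\|g\|_\infty.$$
Since $\theta\|D_k\|_1\to0$, it follows that $\|\Pi_ku\|_\infty\le C\ln^m(k+2)\|u\|_\infty$. We apply this to $u=f-g_k$ and use (P1) and (P2) to obtain
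$$(k+1)\|f-\Pi_kf\|_\infty+L(f-\Pi_kf)\le C(k+1)^{1-s}\ln^m(k+2). \tag{14}$$
The same bound holds for $S_k$. In particular, if $f\in C^\infty$ and $k$ exceeds a fixed positive power of $N$, then $B_k$ and $L(f-\Pi_kf)$ are at most $1/N$.

If $J\ge\max\{k,1\}$, we have $f_k-f=S_{\lceil J\rceil}(f_k-f)-(f-S_{\lceil J\rceil}f)$. Therefore
$$L(f_k-f)\le CJ^{1+m/2}\sqrt{\mathcal E_k}+CJ^{1-s}\ln^m(J+2). \tag{15}$$

*The noise.* In a $\|\cdot\|_N$-orthonormal basis adapted to the nested spaces $F_k$, the coefficients of $\sqrt N\xi_k$ are the first $n_k$ terms of one standard Gaussian sequence. So $\xi_k$ has independent increments in $k$. By the equivalence of the two norms, a linear functional of $\xi_k$ has variance within a factor $2$ of $1/N$ times its squared norm on $(F_k,\|\cdot\|_2)$. For $k\ge1$ and $t\in T_\pi$, this gives
$$\operatorname{Var}\partial^\alpha\xi_k(x)\le2k^{2|\alpha|}V_k,\qquad \operatorname{Var}\Delta_t\xi_k(x)\asymp V_k\min\{k|t|,1\}^2. \tag{16}$$
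The second estimate uses $\sum_{|\nu|\le k}\sin^2(\nu u/2)\asymp k\min\{ku,1\}^2$ for $0\le u\le\pi$.

Put $v_k=\sqrt{V_k}\min\{k,1/h\}$. A union bound over a grid of mesh $c/K$, together with (P1), shows that with probability $1-O(1/N)$, for all $k\le K$,
$$\|\xi_k\|_\infty\le C\sqrt{V_k\ln N},\qquad L_h(\xi_k)\le Cv_k\sqrt{\ln N}. \tag{17}$$

### A.2 Proof of Lemma 1

Write $\beta_k=f-\Pi_kf$. Then $f_k-f=\xi_k-\beta_k$ and $\langle\xi_k,\beta_k\rangle_N=0$. Each probability estimate below is applied with failure probability $O(N^{-2})$ and summed over $k$.

Replacing $f$ by $g_K$ shows that, for all $g\in F_K$, each of $\|f-g\|_N$ and $\|f-g\|_2$ is at most twice the other plus $CK^{-s}$. Consequently $cB_k-\tau\le\|\beta_k\|_N^2\le CB_k+\tau$. By (P5), $\big|\|\xi_k\|_N^2-V_k\big|\le V_k/100+\tau$. These facts give (4).

For $q=2$, we have $\hat{\mathcal E}_k=\|\beta_k\|_N^2-\|\xi_k\|_N^2+2\langle\beta_k,\varepsilon\rangle_N$. The last term is at most $C\|\beta_k\|_N\sqrt{\ln N/N}$ in absolute value, and (5) follows.

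Now let $q=1$, and put $\mu=\sqrt{2/\pi}$. Define
$$r(\varepsilon,u)=|\varepsilon-u|-|\varepsilon|+u\operatorname{sgn}\varepsilon\in[0,2|u|].$$
Its mean $\bar r(u)$ vanishes at $0$ together with its derivative, and $\bar r''$ is twice the normal density. Hence $cu^2\le\bar r(u)\le\mu u^2/2$ for bounded $u$. With $u=f_k-f$,
$$\hat{\mathcal E}_k=\frac1N\sum_ir(\varepsilon_i,u(x_i))-\langle\xi_k,\operatorname{sgn}\varepsilon\rangle_N+\langle\beta_k,\operatorname{sgn}\varepsilon\rangle_N.$$

By Hoeffding's inequality, the last term is at most $C\|\beta_k\|_N\sqrt{\ln N/N}$ in absolute value. Applying (P5) to $\varepsilon\pm\operatorname{sgn}\varepsilon$ and subtracting gives
$$|\langle\xi_k,\operatorname{sgn}\varepsilon\rangle_N-\mu V_k|\le V_k/100+\tau.$$

It remains to bound the first term. By (14) and (17),
$$\|u\|_\infty\le M_k:=C(k+1)^{-s}\ln^m(k+2)+C\sqrt{V_k\ln N}\le C.$$
The set $\{u\in F_k-f:\|u\|_\infty\le M_k\}$ has a $1/N$-net in the supremum norm with at most $(CN)^{n_k}$ elements. Also, $r$ is $2$-Lipschitz in $u$. Applying (P4) on the net with $z=Cn_k\ln N$, we obtain, uniformly on this set,
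$$\Big|\frac1N\sum_ir(\varepsilon_i,u(x_i))-P_N\bar r(u)\Big|\le\frac1{10}P_N\bar r(u)+CM_kV_k\ln N+\frac CN.$$
For $k\ge\ln^2N$, we have $M_k\ln N\to0$ uniformly, because $V_K\le C\ln^{-7}N$. For smaller $k$, the last two terms are at most $\tau$. So the first term of $\hat{\mathcal E}_k$ lies between $c\|u\|_N^2$ and $0.55\mu\|u\|_N^2$, up to an error $o(V_k)+\tau$. Since $\|u\|_N^2=\|\beta_k\|_N^2+\|\xi_k\|_N^2$, combining the three terms and using (4) proves (5). □

### A.3 Proof of Lemma 2

The quantity $\rho$ in (7) is bounded. So (7) holds, with a small $\kappa$, wherever $\Delta_{t_*}f(a)-\Delta_tf(x)\ge ch$.

(a) After permuting and reflecting coordinates, we may assume that $\partial_1f(a_0)=L(f)$. Put
$$G(u,x)=\int_{-1/2}^{1/2}\partial_1f(x+zue_1)\,dz,$$
so that $\Delta_{ue_1}f(x)=uG(u,x)$. As $h\to0$, $G(h,\cdot)$ tends to $\partial_1f$ in $C^2$. For small $h$ it therefore has a maximizer $a$ with $G(h,x)\le G(h,a)-c|x-a|^2$, and $G(h,a)\to L(f)$.

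Take $t_*=he_1$. For $0\le u\le h$, we have $|G(u,x)-G(h,x)|\le C(h-u)$. Hence
$$hG(h,a)-uG(u,x)\ge(h-u)(G(h,a)-Ch)+cu|x-a|^2\ge ch\rho^2 .$$
For all other $t\in T_h$, uniqueness of the steepest pair gives $\Delta_tf\le hL'$ with a fixed $L'<L(f)$. This proves (7).

The hypothesis of (a) is stable under small $C^3$ perturbations. It holds for $f^\circ$ at the pair $(1,0)$. If $f$ is any smooth function with $\partial_1f(a_0)=L(f)$, then the hypothesis holds for $f+\eta f^\circ(\cdot-a_0)$ for every $\eta>0$. This proves density.

(b) Write (8) as $g(x_1)\phi(x')$, where $x'=(x_2,\dots,x_m)$ and $\frac12\le\phi\le1-c|x'|^2$. We have
$$\Delta_ug(x_1)=2\sin(u/2)\cos x_1+\tfrac14\sin u\cos2x_1.$$
Let $\chi(u)=\Delta_ug(0)$. Then $\chi''<0$ on $(0,\pi]$ and $\chi'(0)>0>\chi'(\pi)$. So $\chi$ has a maximizer $u_0\in(0,\pi)$, with $\chi(u_0)>\chi(\pi)=2$, and $\chi'(u)/(u_0-u)\ge c$ on $[0,\pi]\setminus\{u_0\}$.

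Take $a=0$ and $t_*=u_*e_1$, where $u_*=\min\{h,u_0\}$. For $0\le u\le h$, integrating $\chi'$ gives $\chi(u_*)-\chi(u)\ge c(u-u_*)^2/h$. When $h\le u_0$, this uses $u_0-z\ge u_0(1-z/h)$ for $z\ge0$. We also have $\Delta_{ue_1}f^\circ(x)\le\chi(u)-cu|x|^2$. These two bounds give (7) if $u\ge u_*/2$, and the first alone gives it if $u<u_*/2$.

For $-h\le u<0$, we have $\Delta_{ue_1}f^\circ\le2\sin(h/2)$, because $\cos z+b\cos2z\ge-1$ for $0\le b\le1/4$. Along the other axes, increments are at most $9h/32\le2\sin(h/2)$. Since $\chi(u_*)-2\sin(h/2)\ge ch$, (7) holds in these cases too. □

### A.4 Proof of Lemma 3

The bound on $\|f_k\|_\infty$ and (11) follow from (14), (17) and (P1).

For (12), we first prove a statement that is also used in Theorem 1. Let $Q$ be a ball in $X$, let $0\ne t\in T_\pi$, and let $1\le l\le K$. With probability at least $1-4\exp(-cP(Q)n_l)$,
$$\max_{x\in Q}\Delta_t\xi_k(x)\ge c\sqrt{V_k}\min\{k|t|,1\}\qquad\text{for all }l\le k\le\min\{2l,K\}. \tag{18}$$

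Put $b=\min\{l|t|,1\}$ and $I=\int_Q(\Delta_t\xi_l)_+\,dP$. By (16), $EI\ge cP(Q)b\sqrt{V_l}$. On $F_{2l}$ we have $\|\Delta_tg\|_2\le2b\|g\|_2$. So $I$ is a Lipschitz function of the standard Gaussian coefficients, with constant $Cb\sqrt{P(Q)/N}$.

Let $Q_+=Q\cap\{\Delta_t\xi_l>0\}$. Given $\xi_l$, the integrals $\int_{Q_+}\Delta_t(\xi_k-\xi_l)\,dP$ are partial sums of independent centered Gaussian variables, with total variance at most $Cb^2P(Q)/N$. Using both parts of (P3) with $z=EI/3$, we get $\int_{Q_+}\Delta_t\xi_k\,dP\ge EI/3$ for all these $k$, with the stated probability. This proves (18).

Now let $h\le1/K$. There are $a\in X$ and $t\in T_h$ with $|t|=h$ such that
$$\Delta_tf(x)/h\ge L(f)-C(|x-a|+h)^{\bar s-1}.$$
For $s=1$ this is trivial. For $s>1$, take a steepest point and direction, and apply Taylor's formula to the corresponding partial derivative. When $s>2$, the gradient of that derivative vanishes at $a$.

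Apply (18) to dyadic values of $l$ covering the range in (12), with $Q$ the ball of radius $l^{-1}\ln^2N$ about $a$. Together with (14), this gives, with probability $1-O(1/N)$,
$$L_h(f_k)\ge L(f)-Ck^{1-\bar s}\ln^{m+4}N+ck\sqrt{V_k}.$$
In the range of (12), we have $k^{\bar s}\sqrt{V_k}\ge(\ln N)^{3(m+4)/2}$. So the last term absorbs the middle one. Since $L(f)\ge L_h(f)$, (12) follows. □

## Appendix B.

This appendix proves the results about the selected model.

### B.1 Proof of Theorem 1

Since $f\in C^\infty$, we may take $\tau\preceq1/N$ in Lemma 1. It is enough to prove the assertions with failure probability a fixed multiple of $\delta$.

Let $k_*$ be the largest integer with $k_*^2v_{k_*}\le1$. Then
$$cN^{1/(m+6)}\le k_*\le CN^{1/(m+4)},\qquad v_{k_*}\asymp k_*^{-2}.$$
Let $a$ and $t_*$ be as in (7), and put $Z_k=\Delta_{t_*}\xi_k(a)/h$. The Gaussian sequence $Z_k$ has independent increments, and $\operatorname{Var}Z_k\asymp v_k^2$ by (16). Note also that $v_k^2/v_l^2\le V_k/V_l$ for $k\le l$.

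*Step 1: the noise near the peak.* We claim that for each $k\ge1$ there is a random variable $A_k\ge0$, with $EA_k\le C$, such that for all $x\in X$ and $t\in T_h$,
$$|\Delta_t\xi_k(x)/h-Z_k|\le A_kv_k(k\rho+k^2\rho^2). \tag{19}$$
Let $d(z)$ be the distance from $z$ to the set $\{a\pm t_*/2\}$, and put
$$A=\max_{1\le|\alpha|\le2}\ \sup_z\frac{|\partial^\alpha\xi_k(z)|}{k^{|\alpha|}\sqrt{V_k}\,(1+kd(z))}.$$
Partition $X$ into cubes $Q$ of side $2\pi/k$. On each cube, Sobolev's inequality gives
$$\sup_Q|G|^{m+1}\le Ck^m\int_Q\big(|G|^{m+1}+|\nabla G/k|^{m+1}\big)\,dP.$$
Applying this to $G=\partial^\alpha\xi_k$ and using (16), we obtain
$$EA^{m+1}\le C\sum_Q\big(1+k\inf_Qd\big)^{-m-1}\le C.$$

If $kh\ge1$, then $hv_k=\sqrt{V_k}$. The points $x\pm t/2$ lie within $3\rho$ of $a\pm t_*/2$. So the mean value theorem gives (19) with $A_k=CA$.

If $kh<1$, then $v_k=k\sqrt{V_k}$. Write $\Delta_t\xi_k(x)=\int_{-1/2}^{1/2}t\cdot\nabla\xi_k(x+ut)\,du$. We have $|t-t_*|\le h\rho$. The segment from $a+ut_*$ to $x+ut$ has length at most $3\rho$, and $d\le h+3\rho$ on it. Hence
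$$|\Delta_t\xi_k(x)-\Delta_{t_*}\xi_k(a)|\le CAhv_k\big(\rho+k\rho(1+k\rho)\big),$$
which again gives (19).

Adding (7) and (19) and maximizing over $\rho$ shows that
$$L_h(f+\xi_k)\le L_h(f)+Z_k+\frac{A_k^2k^2v_k^2}{2\kappa}\qquad\text{whenever }A_kk^2v_k\le\kappa/2. \tag{20}$$

*Step 2: an over-fitted model with a small modulus.* Consider the degrees $l_i=b^il_0$ for $0\le i\le n$, where $l_0=\lfloor\eta k_*\rfloor$. We choose the integers $n$ and $b$ and then the number $\eta>0$, all independently of $N$ and $h$.

For $b$ above a fixed constant, the independent variables $Z_{l_i}-Z_{l_{i-1}}$ have variances at least $cv_{l_i}^2$. So the $i$th is below $-4v_{l_i}$ with probability at least some $p_0>0$ that does not depend on $b$. Choose $n$ with $(1-p_0)^n\le\delta$. By Chebyshev's inequality, $\sum_{i=1}^n\Pr\{Z_{l_{i-1}}>v_{l_i}\}\le Cn/b$. Choose $b$ to make this at most $\delta$. With probability at least $1-2\delta$, some $l\in\{l_1,\dots,l_n\}$ then has $Z_l\le-3v_l$.

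By Markov's inequality, all of $A_{l_1},\dots,A_{l_n}$ are at most $Cn/\delta$ with probability at least $1-\delta$. If $b^n\eta\le1$, then $l\le k_*$ and $l^2v_l\le(b^n\eta)^2$. Choose $\eta$ so small that (20) applies to $l$ and its last term is at most $v_l$. The quantities $L(f-\Pi_lf)$ and $B_l$ are at most $1/N$. Using (5) as well, we obtain
$$L_h(f_l)\le L_h(f)-v_{l_0},\qquad \hat{\mathcal E}_l\le-cV_{l_0}. \tag{21}$$
From here on, constants may depend on $\eta$. Thus $V_{l_0}\ge cN^{-6/(m+6)}$ and $v_{l_0}\ge cN^{-2/(m+4)}$.

*Step 3: this model dominates every accurate model.* Let $\zeta>0$ be small, and consider any $k$ with $\mathcal E_k\le\zeta N^{-6/(m+6)}$. By (4), $V_k\le C\zeta V_{l_0}$. For small $\zeta$, (5) and (21) then give $\hat{\mathcal E}_k>\hat{\mathcal E}_l$.

The indices with $V_k\le C\zeta V_{l_0}$ form an initial segment that does not depend on the noise. On this segment, $\operatorname{Var}Z_k\le C\zeta v_{l_0}^2$. By (P3), for small $\zeta$, all these indices satisfy $|Z_k|\le v_{l_0}/3$ with probability at least $1-\delta$.

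Since $3/(m+6)>2/(m+4)$, we can fix a small positive power $J$ of $N$ such that $J^{1+m/2}N^{-3/(m+6)}=o(v_{l_0})$.

- If $k\le J$, then (15) with large $s$ gives $L(f_k-f)=o(v_{l_0})$.
- If $k>J$, then evaluating the increment at $(a,t_*)$ gives $L_h(f_k)\ge L_h(f)+Z_k-1/N$.

In both cases, $L_h(f_k)\ge L_h(f)-v_{l_0}/2>L_h(f_l)$. So $f_k$ is dominated, and $\mathcal E_h^*\ge\zeta N^{-6/(m+6)}$.

*Step 4: the upper bound.* Let $h\le N^{-1/(m+6)}$, so that $k_*\asymp N^{1/(m+6)}$. The function $\Delta_{t_*}f/h$ is maximal at $a$ and has uniformly bounded second derivatives. So it is at least $L_h(f)-Ck_*^{-2}$ on the ball $Q$ of radius $1/k_*$ about $a$.

Apply (18) to this ball, with $t=t_*$ and the degrees $2^ik_*$ for $i\ge i_0$. The total failure probability is at most $\sum_{i\ge i_0}4\exp(-c2^{im})$. For a sufficiently large constant $i_0$, we obtain, with probability at least $1-\delta$,
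$$L_h(f_k)\ge L_h(f)-Ck_*^{-2}+cv_k>L_h(f)\qquad\text{for all }2^{i_0}k_*\le k\le K.$$

Let $\tilde k$ minimize the empirical risk among the candidates with $L_h(f_k)\le L_h(f)$. This set contains $f_l$, by (21). The candidate $f_{\tilde k}$ is undominated, and it satisfies $\tilde k\le2^{i_0}k_*$ and $\hat{\mathcal E}_{\tilde k}\le0$. By (5), $\mathcal E_{\tilde k}\le C(V_{\tilde k}+\tau)\le CN^{-6/(m+6)}$. □

### B.2 Proof of Theorem 2

Put $k_0=\lceil N^{1/(2\bar s+m)}\rceil$. Let $\tilde k$ minimize the empirical risk among the candidates whose modulus is at most that of $f_{k_0}$. Then $f_{\tilde k}$ is undominated. By (11),
$$L_h(f_{\tilde k})\le L_h(f)+Ck_0\sqrt{V_{k_0}}\ln^mN.$$
So (12) forces $\tilde k\preceq k_0$. Since $\hat{\mathcal E}_{\tilde k}\le\hat{\mathcal E}_{k_0}$, (5) gives
$$\mathcal E_{\tilde k}\le C(B_{k_0}+V_{\tilde k}+\tau)\preceq N^{-2\bar s/(2\bar s+m)}.$$

For $s\le3$, the target $ck_0^{-s}\cos(k_0x_1)$ lies in $H^s(M)$ and has $B_k+V_k\ge ck_0^{-2s}$ for every $k$. By (4), the exponent cannot be increased. For $s>3$, apply Theorem 1 to a small multiple of $f^\circ$. □

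### B.3 Proof of Theorem 3(a)

Theorem 1, applied to a small multiple of $f^\circ$, proves the assertion with $6/(m+6)$ in place of $\gamma$. It remains to prove it with $\gamma_0$.

Put $r=N^{-\gamma_0-\epsilon}$. Since $\gamma_0<\min\{1,2s/m\}$, we may assume that $\epsilon$ is so small that $r\ge N^\epsilon\tau$. Define $w$ by
$$w^{2s+m}=rN^{\epsilon/2}.$$
Then $w^{s+m+1}=\lambda_0N^{-c}$ for some $c>0$, and $Kw\to\infty$.

Suppose that the assertion fails. Then, along a subsequence, $\Pr\{\mathcal E_{\hat k}\le r\}$ is bounded away from zero uniformly over $H^s(M)$. For each target we can therefore choose a sample on which $\mathcal E_{\hat k}\le r$ and the conclusions of Appendix A.1 and Lemma 1 hold. On such a sample, $\hat{\mathcal E}_{\hat k}\ge-Cr$. We use these samples to derive incompatible inequalities for the nonrandom function $p$.

*A target with a flat peak.* Let $t=\min\{h,1\}e_1$. There is a smooth function $g$ of $x_1$, with derivatives of each order bounded uniformly in $h$, such that
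$$L_h(g)=1=\Delta_tg(x)/h\qquad\text{for }|x|\le1/4.$$
For $h\le1$, take $|g'|\le1$ with $g'=1$ on $[-1,1]$. For $h>1$, take $g=hg_0$, where $|g_0|\le1/2$ and $g_0=\pm1/2$ on $\pm[1/4,3/4]$. Fix $u_0>0$ with $2u_0g\in H^s(M/2)$, and put
$$\Lambda=p(2u_0)-p(u_0).$$

For $0<z\le1/4$, rescaling a fixed bump gives a probability density $\phi$, supported in $\{|x|\le z\}$, with $\|\Delta_t\phi\|_2\le Cz^{-m/2}\min\{h/z,1\}$. We average $\Delta_tf_k$ against $\phi$ and use $\int\phi\,\Delta_t(f_k-f)\,dP=-\int(f_k-f)\Delta_t\phi\,dP$. For any target, this gives
$$L_h(f_k)\ge\min_{|x|\le z}\frac{\Delta_tf(x)}h-\frac{C\sqrt{\mathcal E_k}}{z^{m/2}\max\{z,h\}}. \tag{22}$$

*Step 1: avoiding over-fitting makes $\Lambda$ large.* Let $l\le K$ satisfy $V_l/r\to\infty$ and $d:=v_l\ln N\to0$. Then $l$ exceeds a positive power of $N$.

Take the target $f=ug$ with $u\in[u_0,2u_0]$. By (14) and (17), $L_h(f_l)\le u+d$. By (22) with $z=1/4$, $L_h(f_{\hat k})\ge u-C\sqrt r\ge u-d$. Since $\hat k$ minimizes (9), it follows from (5) that
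$$p(u+d)-p(u-d)\ge\hat{\mathcal E}_{\hat k}-\hat{\mathcal E}_l\ge cV_l.$$
Summing over disjoint intervals of length $2d$ in $[u_0,2u_0]$ gives
$$\Lambda\ge\frac{cV_l}d=\frac{c\sqrt{V_l}\max\{1/l,h\}}{\ln N}. \tag{23}$$

We use two values of $l$. First take $l=\lfloor N^\alpha/\ln N\rfloor$, with $\alpha=3/(4s+5)$ for $m=1$ and $\alpha=1/(m+2)$ for $m\ge2$. The two conditions on $l$ hold because $1-\alpha m\le\gamma_0$ and $\alpha\le1/(m+2)$.

If $h>w$, we can also take $l=\lfloor h^{2/m}K/10\rfloor$. Then $V_l\asymp h^2V_K$, so that $V_l/r\to\infty$ and $d\le C\sqrt{V_K}\ln N\to0$. Substituting the two values in (23) yields
$$\lambda_0\preceq\Lambda,\qquad\text{and}\qquad h^2\preceq\Lambda\ \text{ if }h>w. \tag{24}$$

*Step 2: avoiding under-fitting makes $\Lambda$ small.* Fix $\psi_0\in C_c^\infty(\mathbb R^m)$ with $\partial_1\psi_0\ge0$ on $\{x_1\le2\}$ and $\partial_1\psi_0\ge1$ on $\{|x|\le2\}$. On $X$, define the bump
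$$\psi(x)=c_0w^s\psi_0\big((x-t/2)/w\big).$$
Choose the constant $c_0\in(0,u_0]$ so that $\psi\in H^s(M/2)$. For $|x|\le w$,
$$\Delta_t\psi(x)/h\ge3b,\qquad\text{where }\ b:=\frac{c_0w^s}{3\max\{w,h\}}\le\frac{u_0}3.$$
The cube counts in Appendix A.1 give $\|\psi\|_2^2+\|\psi\|_N^2\le Cw^{2s+m}$.

Cover $[u_0,2u_0]$ by at most $2u_0/b$ intervals of length $b$. By the pigeonhole principle, there is $u\in[0,2u_0]$ with
$$p(u+2b)-p(u+b)\ge cb\Lambda.$$
Take the target $f=ug+\psi\in H^s(M)$. By (22) with $z=w$,
$$L_h(f_{\hat k})\ge u+3b-CbN^{-\epsilon/4}\ge u+2b.$$

We compare $\hat k$ with the degree $l=\lceil w^{-1/4}\rceil$, which is too small to resolve the bump. We have $f_l-ug=u(\Pi_lg-g)+\Pi_l\psi+\xi_l$ and $\|\Pi_l\psi\|_2\le2\|\psi\|_N$. By (14), (P1) and (17),
$$L(f_l-ug)\le\frac1N+Cl^{1+m/2}\Big(w^{s+m/2}+\sqrt{\frac{\ln N}N}\Big)=o(w^s).$$
Thus $L_h(f_l)\le u+b$. Also $B_l\le Cw^{2s+m}$. Since $\hat k$ minimizes (9),
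$$cb\Lambda\le\hat{\mathcal E}_l-\hat{\mathcal E}_{\hat k}\le Cw^{2s+m}.$$
Therefore $\Lambda\le Cw^{s+m}\max\{w,h\}$.

If $h\le w$, this gives $\Lambda\le C\lambda_0N^{-c}$, contrary to (24). If $h>w$, then (24) gives $w<h\preceq w^{s+m}\le w^2$. This is impossible, because $w$ is a negative power of $N$. □

### B.4 Proof of Theorem 3(b)

We work on the events of Lemmas 1 and 3. Put $\lambda=\lambda_0\ln^{m+2}N$, $U=\ln^{m+1}N$, and
$$J=N^{\gamma_0/(2s+m)},\qquad k_0=\lceil N^{1/(2s+m)}\rceil,\qquad k_1=N^{(1-\gamma)/m}\ln^{m+4}N.$$
Then $J\le k_0$ and
$$\lambda_0J^{1-s}=\lambda_0^2J^{2+m}=N^{-\gamma_0}. \tag{25}$$
Since $\gamma\le2\bar s/(2\bar s+m)$, the bound (12) applies to every $k\ge k_1$.

The selected degree minimizes $\Gamma_k=\hat{\mathcal E}_k+p(L_h(f_k))-\lambda L_h(f)$. By (11), $L(f_{k_0}-f)\le Ck_0^{1-s}\ln^mN$, and in particular $L_h(f_{k_0})\le U$. So (5) and (25) give
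$$\Gamma_{\hat k}\le\Gamma_{k_0}\preceq N^{-\gamma}.$$
A candidate with $L_h(f_k)>U$ has $\Gamma_k\ge1-o(1)$, and hence is not selected. Write $k=\hat k$. There are three cases.

*Case $k\ge k_1$.* By (12), $k\sqrt{V_k}\le CU$. We have
$$\sqrt{V_k}/k\asymp(k^{m-2}/N)^{1/2}\le CU\lambda_0=o(\lambda).$$
For $m=1$, the inequality follows from $k\ge N^{1-\gamma_0}$. For $m\ge2$, it follows from $k\le C(U^2N)^{1/(m+2)}$. So the increase $c\lambda k\sqrt{V_k}$ in the penalty, guaranteed by (12), exceeds the term $CV_k$ in (5). Hence $c\,\mathcal E_k\le\Gamma_k+\tau\preceq N^{-\gamma}$.

*Case $k_0\le k<k_1$.* Here (4) gives $\mathcal E_k\preceq N^{-\gamma}$ directly.

*Case $k<k_0$.* Here $V_k\le CN^{-\gamma}$, so (5) gives $\mathcal E_k\preceq N^{-\gamma}+\lambda_0L(f_k-f)$. Using (15) if $k\le J$, and (11) if $k>J$, we get
$$L(f_k-f)\preceq J^{1-s}+J^{1+m/2}\sqrt{\mathcal E_k}.$$
By (25), $\mathcal E_k\preceq N^{-\gamma}+\sqrt{N^{-\gamma}\mathcal E_k}$. This implies $\mathcal E_k\preceq N^{-\gamma}$. □

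### B.5 Proofs of Corollary 1 and Proposition 1

*Corollary 1.* By Lemma 3, the penalty in (6) lies between $0$ and $CN^{-1/2}$. Comparing $\hat k$ with $K$ and using (5), we get
$$-CV_{\hat k}-\tau\le CB_K-cV_K+\tau+CN^{-1/2}.$$
The terms $B_K$, $\tau$ and $N^{-1/2}$ are all $o(V_K)$. So $V_{\hat k}\ge cV_K$, and (4) completes the proof. □

*Proposition 1.* Let $d$ be the least integer with $f\in F_d$, and take $\tau\preceq1/N$. The selected degree minimizes
$$\Gamma_k=\hat{\mathcal E}_k+N^{-1/2}\big(W(f_k)-W(f)\big).$$
By (5), $\Gamma_k\ge c$ for $k<d$. For $k\ge d$, we have $f_k=f+\xi_k$. Gaussian tail bounds give $W(S_d\xi_k)\le C\sqrt{\ln N/N}$ for all $k\le K$, with probability $1-O(1/N)$. In particular, $\Gamma_d\preceq1/N$.

Let $j$ attain the maximum in $W(f)$, and put $G_k=\sum_\nu|\nu_j||\hat\xi_k(\nu)|$. Then
$$W(f_k)\ge W(f)+G_k-2W(S_d\xi_k).$$
Each Fourier coefficient of $\xi_k$ with frequency in $\{-k,\dots,k\}^m$ is Gaussian with second moment at least $1/(2N)$. Hence $EG_k\ge ckn_k/\sqrt N$. As a function of the standard Gaussian coefficients, $G_k$ has Lipschitz constant at most $Ck\sqrt{V_k}$.

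By (P3), with probability $1-O(1/N)$, we have $N^{-1/2}G_k\ge ckV_k$ for all $k\ge\ln^2N$. For these $k$, (5) gives $\Gamma_k\ge V_k-2\tau$. Since $\Gamma_{\hat k}\le\Gamma_d$, it follows that $\hat k\ge d$ and $V_{\hat k}\preceq1/N$. The assertion now follows from (4). □
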